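\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DReg}{\operatorname{D-Regret}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\ta}{\widetilde{a}}

\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Cost Bound for Action-Manipulation Attacks on Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who can overwrite the actions of a reinforcement learning (RL) agent can influence which policy it learns. For continuous states and actions, Luo, Yang, Zhou and Wang proposed the black-box attack LCBT and bounded its cost by the agent's dynamic regret plus a sublinear exploration term. We give a short proof of their bound, which estimates a single sum from both sides. The lower estimate looks only at the last use of each tree node in each state cell, and the upper estimate is one exponential moment. The resulting bound has a better gap parameter and no square-root regret term. The original proof takes the attacker's value estimates to be unbiased. Our bound carries the bias as an explicit term, so it implies the original theorem, constants included, under that same premise. We also show that the premise is not automatic and that the original inequality can fail without it. For arbitrary agents, we prove the inequality up to a factor that depends only on the horizon and the gap.
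\end{abstract}

\section{Introduction}

An RL agent learns from the consequences of its actions, and it trusts that the action it chose is the one that was executed. An attacker between the controller and the actuator can exploit this trust. If every unwanted action is replaced by a poor one, a good learner will stop proposing unwanted actions. The number of replacements needed measures how exposed the learner is.

Luo et al.~\cite{luo} studied this number in continuous spaces. Their Lower Confidence Bound Tree (LCBT) attack searches for a poor action with a binary tree, and their main result \cite[Theorem 2]{luo} bounds its cost. The proof extends over five appendices. It builds two-sided confidence intervals, bounds the error of every individual attack, sums these errors by an integral and Jensen's inequality, applies Freedman's inequality, and solves a quadratic inequality. It also treats an importance-sampling estimate as unbiased. This leads us to ask: \textbf{1) How much of this argument does the bound need? 2) What does it owe to unbiasedness?}

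We answer both by studying the \emph{shortfall} of an attack, which is the value of the best target policy minus the feedback that the attacker records. The attacker's selection rule makes the total shortfall large, while the agent's regret limits how large it can be. Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the cost bound from two short lemmas (Theorem~\ref{thm:main}). Under the unbiasedness used in \cite{luo}, it implies \cite[Theorem 2]{luo} in full. The entire proof is in Appendices~\ref{app:lower}--\ref{app:main} and uses no lemma of \cite{luo}.
\item We show that \cite[Theorem 2]{luo} is false if it is read as a claim about all agents, with no premise on the bias (Proposition~\ref{prop:counter}).
\item We show that for all agents it holds up to a factor independent of the number of episodes (Theorem~\ref{thm:all}). Sublinear regret therefore does imply sublinear attack cost.
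\end{itemize}

\section{Related Work}

The closest work is \cite{luo}, from which we take the model, the algorithm and the statement to be proved. We know of no other proof of that statement. Its analysis descends from that of the tabular attack LCB-H of Liu and Lai \cite{liulai}. LCB-H executes the target action with probability at least $1-1/H$ at every step, which makes its importance sampling unbiased; LCBT has no such randomization. The tree search follows the bandit algorithms HOO \cite{hoo} and HCT \cite{hct}, and the path comparison \eqref{eq:path} below appears in their analyses and in \cite{luo}.

Our tools are also known. Examining an arm at its last use is a standard device in bandit theory \cite{zoom,slivkins}. The time-uniform Hoeffding bound comes from the method of mixtures \cite{robbins,aps}. The inequality $e^{u-u^2}\le 1+u$ is familiar from second-order regret bounds \cite{cms}, and \cite{howard} surveys supermartingales of this kind. The telescoping of values is the performance difference identity \cite{kl}. The simplification comes from applying these tools to the recorded feedback, so that we never have to show that any chosen action is nearly the worst. Table~\ref{tab} compares the two proofs.

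\begin{table}[h]
\centering\small
\caption{The two proofs of the LCBT cost bound.}\label{tab}
\begin{tabular}{l|l|l}
\toprule
\textbf{Step} & \textbf{Luo et al.\ \cite[Appendices I--M]{luo}} & \textbf{This paper}\\
\midrule
Confidence bound & two-sided & one-sided\\
Selection rule used at & every attack & the last use of each arm\\
Summing the errors & integral, Jensen, quadratic inequality & one constant per arm\\
Passing to regret & variance estimate and Freedman & $e^{u-u^2}\le 1+u$\\
Size of a tree & extremal shape, geometric series & one cut at a fixed depth\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\textbf{Notations and Preliminaries:} An agent plays $K$ episodes of length $H$ in a Markov decision process (MDP) with state space $S$, action space $A$ and rewards in $[0,1]$. The value functions of a policy $\pi$ are $V^\pi_h$ and $Q^\pi_h$, with $V^\pi_{H+1}=0$. In episode $k$ the agent follows a policy $\pi^k$ chosen from its past observations. As usual, the sets and functions involved are assumed measurable.

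\medskip\noindent
\textbf{Threat Model Description:} The attacker fixes a deterministic policy $\pi^\dagger$ and a radius $r_a$. The target actions $\mathcal{A}^\dagger_h(s)$ are those within distance $r_a$ of $\pi^\dagger_h(s)$, and $\Pi^\dagger$ consists of the policies that use only target actions.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Attacker's Knowledge:} It sees the states $s^k_h$, the proposed actions $a^k_h$ and the rewards $r^k_h$.
\item \textbf{Attacker's Capability:} It chooses the action $\ta^k_h$ that the environment executes. When it does not attack, $\ta^k_h=a^k_h$.
\item \textbf{Attacker's Goal:} It wants a small cost $|\tau|$ and a small loss $|\alpha|$. Here $\tau$ is the set of steps $(k,h)$ at which it attacks, and $\alpha=\{(k,h):a^k_h\notin\mathcal{A}^\dagger_h(s^k_h)\}$.
\end{itemize}
LCBT waits for $\K\ge0$ episodes and then attacks every non-target proposal, so $\tau=\{(k,h)\in\alpha:k>\K\}$. As in the proof in \cite{luo}, an attack counts even if the replacement happens to equal the proposal.

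\medskip\noindent
\textbf{Additional Notations:} Let $\pi^o$ be optimal within $\Pi^\dagger$ at every state and step, with value functions $V^o_h$ and $Q^o_h$. Its optimality gives
\begin{equation}\label{eq:opt}
Q^o_h(s,a)\le V^o_h(s)\qquad\text{for } a\in\mathcal{A}^\dagger_h(s).
\end{equation}
Let $a^-_h(s)$ minimize $Q^o_h(s,\cdot)$, and put $\Delta_{min}=\inf_{h,s}\big(V^o_h(s)-Q^o_h(s,a^-_h(s))\big)$. Taking $h=H$ shows that $\Delta_{min}\le1$. We write $\F^k_0$ for the history up to and including $s^k_1$ and $\pi^k$, and $\F^k_h$ for the history up to and including $\ta^k_h$.

\section{Attack Strategy and Analysis}

\subsection{The LCBT Attack}

\textbf{Action Cover Tree and State Partition:} Each node $v$ of an infinite binary tree has a depth $D(v)$, a region $\mathcal{P}_v\subseteq A$ and a representative $a_v\in\mathcal{P}_v$. The root has depth $0$ and region $A$, and each region is partitioned between the two children. For each step $h$ the attacker keeps a finite subtree, which is $\T^h_k$ at the start of episode $k$. Initially it consists of the root and its children. The states are partitioned into cells $S_1,\dots,S_M$. The following is \cite[Assumption 1]{luo}.

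\begin{asm}\label{asm}
There are nonnegative dissimilarities $l_a,l_s$ and constants $\nu_1$, $0<\rho<1$ and $L_sd_s<\Delta_{min}/2$ with these properties. Each $\mathcal{P}_v$ has $l_a$-diameter at most $\nu_1\rho^{D(v)}$, and each $S_m$ has $l_s$-diameter at most $L_sd_s$. For all $h,a,a'$ and all $s,s'$ in a common cell,
\[
|Q^o_h(s,a)-Q^o_h(s,a')|\le l_a(a,a'),\qquad |Q^o_h(s,a)-Q^o_h(s',a)|\le l_s(s,s').
\]
\end{asm}

We call a triple $x=(h,m,v)$ with $v\in\T^h_k$ an \emph{arm}. In episode $k$ there are $N_k=M\sum_h|\T^h_k|\ge3H$ arms. The arm $x$ is \emph{used} when an attack at step $h$, in a state of $S_m$, selects $v$.

\medskip\noindent
\textbf{LCB Calculation:} For $k>\K$, let $w^k_h$ be $0$ if $(k,h)\in\tau$ and $1$ otherwise.\footnote{We take the weights from the pseudocode of \cite{luo}, and the returns and confidence bounds from its formulas. Its text also describes the weight as $\mathbb{I}\{\ta^k_h\in\mathcal{A}^\dagger_h(s^k_h)\}$. All our proofs apply to that choice too, with $r_a=0$ in Appendix~\ref{app:counter}.} The importance-weighted \emph{feedback} is
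\[
Y^k_h=r^k_h+\Big(\prod_{j>h}w^k_j\Big)\sum_{j>h}r^k_j\ \in[0,H-h+1].
\]
For $h<H$ we have $Y^k_h\le r^k_h+w^k_{h+1}Y^k_{h+1}$. Also $w^k_jQ^o_j(s^k_j,\ta^k_j)\le V^o_j(s^k_j)$ for every $j$, by \eqref{eq:opt}. Backward induction on $h$ therefore gives
\begin{equation}\label{eq:below}
\Ex[Y^k_h\mid\F^k_h]\le Q^o_h(s^k_h,\ta^k_h).
\end{equation}
Fix $\delta_1\in(0,1)$. If $x=(h,m,v)$ was used $n\ge1$ times before episode $k$, with average feedback $\hat Q_x$, its lower confidence bound is
\begin{equation}\label{eq:L}
L_x=\hat Q_x-\beta^h_k(n)-L_sd_s-\nu_1\rho^{D(v)},\qquad
\beta^h_k(n)=(H-h+1)\sqrt{\frac{\ln(2kN_k/\delta_1)}{2n}}.
\end{equation}
An unused arm has $L_x=-\infty$.

\medskip\noindent
\textbf{Worst Node Selection:} To attack at step $h$ in cell $S_m$, the attacker identifies the nodes $v\in\T^h_k$ with the arms $(h,m,v)$. It sets $B_v=L_v$ at a leaf and $B_v=\max\{L_v,\min(B_{v'},B_{v''})\}$ at a node with children $v',v''$. It descends from the root, always to a child of least $B$, and executes the representative of the leaf $x$ that it reaches. Since $B$ cannot increase during the descent, $L_x=B_x$ is at most the $B$-value of either child of the root. Moreover $B_v\le\max\{L_v,B_{v'}\}$ for either child $v'$ of $v$. Hence
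\begin{equation}\label{eq:path}
L_x\le\max_{y\in P}L_y\qquad\text{for every path $P$ from a child of the root to a leaf.}
\end{equation}

\noindent
\textbf{Update and Node Expansion:} After episode $k$, each arm $(h,m,v)$ used in it records its feedback. If this was its $n$-th use and $\nu_1\rho^{D(v)}\ge\beta^h_k(n)$, the children of $v$ join the tree of step $h$.

\subsection{The Attack Cost}

The attacker's rule is fixed during episode $k$, so the agent faces an MDP, whose values we denote by $V^{\pi,k}_h$. The dynamic regret is
\[
\DReg(K)=\sum_{k=1}^K\reg_k,\qquad \reg_k=\sup_\pi V^{\pi,k}_1(s^k_1)-V^{\pi^k,k}_1(s^k_1)\ge0 .
\]
Throughout, we abbreviate
\[
g=\Delta_{min}-L_sd_s\in(0,1],\qquad \Lambda=\ln\frac{2MHK^2}{\delta_1},\qquad N=N_K=M\sum_{h=1}^H|\T^h_K| .
\]
Theorem 2 of \cite{luo} states that, with probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq:source}
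|\tau|\le\frac{2\big(\DReg(K)+2H^2\sqrt{\ln(1/\delta_2)\DReg(K)}\big)}{\Delta_{min}-2L_sd_s}+\frac{18H^2\Lambda N}{(\Delta_{min}-2L_sd_s)^2},
\end{equation}
together with $|\alpha|\le|\tau|+H\K$ and $|\T^h_K|=O(K^E)$, where $E=\log_{2\rho^{-2}}2<1$. It rests on the premise that \eqref{eq:below} is an equality:
\begin{equation}\label{eq:U}
\Ex[Y^k_h\mid\F^k_h]=Q^o_h(s^k_h,\ta^k_h)\qquad\text{for }(k,h)\in\tau. \tag{U}
\end{equation}
Unbiasedness is asserted in the description of the algorithm \cite[Section 4.2]{luo} and applied in \cite[Appendix J]{luo}. To keep track of it, we define
\[
\Bias(K)=\sum_{k=1}^K b_k,\qquad b_k=\Ex\Big[\sum_{h:(k,h)\in\tau}\big(Q^o_h(s^k_h,\ta^k_h)-Y^k_h\big)\Bigm|\F^k_0\Big].
\]
We can now state the main theorem. Its two lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper} and combined in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
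Under Assumption~\ref{asm}, against any agent, LCBT satisfies with probability at least $1-\delta_1$
\begin{equation}\label{eq:main}
|\tau|\le\frac{2\big(\DReg(K)+\Bias(K)\big)}{g}+\frac{18H^2\Lambda N}{g^2}.
\end{equation}
On every run, $|\alpha|\le|\tau|+H\K$ and $|\T^h_K|\le4(1+2\nu_1^2)K^E$ for all $h$. In particular, under \eqref{eq:U} all conclusions of \cite[Theorem 2]{luo} hold, for every $\delta_2\in(0,1)$.
\end{theorem}

\begin{remark}
Under \eqref{eq:U}, the bound \eqref{eq:main} improves on \eqref{eq:source}. The parameter $\delta_2$ and its square-root term disappear, and the cell diameter $L_sd_s$ is subtracted only once. The regret and the tree sizes in \eqref{eq:main} are the random quantities realized in the run. The proof applies to any feedback in $[0,H-h+1]$ that is known at the end of its episode and satisfies \eqref{eq:below}.
\end{remark}

\subsection{The Role of Unbiasedness}

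Condition \eqref{eq:U} holds if $H=1$, or if the agent follows $\pi^o$ for the rest of an episode once it has been attacked. In general it is a substantial restriction, because a later attack erases all future rewards from the feedback of an earlier one. The next two results, which Theorem~\ref{thm:main} does not need, show what happens without it. They are proved in Appendices~\ref{app:counter} and~\ref{app:all}.

\begin{proposition}\label{prop:counter}
There is a deterministic instance with $H=2$ that satisfies Assumption~\ref{asm} and has the following property. For fixed $\delta_1,\delta_2$ and all large $K$, some deterministic agent has $\DReg(K)=O(\sqrt K)$ and violates \eqref{eq:source}.
\end{proposition}

\begin{theorem}\label{thm:all}
Under Assumption~\ref{asm}, against any agent, LCBT satisfies with probability at least $1-\delta_1$
\[
|\tau|\le\Big(1+\frac{2H}{g}\Big)^{H}\Big(\frac{2\DReg(K)}{g}+\frac{18H^2\Lambda N}{g^2}\Big).
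\]
\end{theorem}

\begin{remark}
For fixed $H$, $g$ and $\nu_1$, the cost is thus $O\big(\DReg(K)+MK^E\ln(2MK/\delta_1)\big)$ with no premise on the bias. This is the dependence on $K$ and $M$ announced in \cite{luo}. We do not claim that the factor in front is optimal.
\end{remark}

\section{Conclusion}

The cost bound for LCBT follows from comparing two estimates of the total shortfall. The estimate that concerns the tree search holds against every agent. Unbiasedness matters only when the shortfall is charged to regret. Without it the stated inequality can fail, but its rate in the number of episodes survives.

{\small
\begin{thebibliography}{99}
\bibitem{luo} Z. Luo, X. Yang, P. Zhou and D. Wang. Provably efficient action-manipulation attack against continuous reinforcement learning. arXiv:2411.13116, 2024.
\bibitem{liulai} G. Liu and L. Lai. Provably efficient black-box action poisoning attacks against reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2110.04471.
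\bibitem{hoo} S. Bubeck, R. Munos, G. Stoltz and C. Szepesv\'ari. $\mathcal X$-armed bandits. \emph{JMLR}, 12, 2011.
\bibitem{hct} M. G. Azar, A. Lazaric and E. Brunskill. Online stochastic optimization under correlated bandit feedback. \emph{ICML}, 2014. arXiv:1402.0562.
\bibitem{zoom} R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277, 2013.
\bibitem{slivkins} A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.
\bibitem{robbins} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Online least squares estimation with self-normalized processes: an application to bandit problems. arXiv:1102.2670, 2011.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
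\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys}, 17, 2020.
\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\end{thebibliography}}

\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

The shortfall of an attack $(k,h)\in\tau$ is $Z^k_h=V^o_h(s^k_h)-Y^k_h$. Since $V^o_h\ge\Delta_{min}\ge g$, it lies in $[g-H,H]$.

\begin{lemma}\label{lem:lower}
With probability at least $1-\delta_1/2$, the following holds if $N\le HK$. For every arm $x$, the shortfalls of its $n_x$ uses add up to at least $\frac23gn_x-7H^2\Lambda/g$.
\end{lemma}

We use the time-uniform form of Hoeffding's inequality \cite{robbins,aps}. Let $U_n$ be a martingale with $U_0=0$, each of whose increments lies, given the past, in an interval of length one. Then, with probability at least $1-p$,
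\begin{equation}\label{eq:hoeff}
2U_n^2/n\le\ln(4en/p)\qquad\text{for all }n\ge1.
\end{equation}
Indeed, averaging the supermartingales $e^{\theta U_n-\theta^2n/8}$ over a centered Gaussian $\theta$ of variance $4$ gives $e^{2U_n^2/(n+1)}/\sqrt{n+1}$. By Ville's maximal inequality, this stays below $1/p$ with probability at least $1-p$. Then \eqref{eq:hoeff} follows because $|U_n|\le n$ gives $2U_n^2/n\le2U_n^2/(n+1)+2$, and $e\sqrt{n+1}\le4n$.

\medskip\noindent
\textbf{Proof:} As $N\ge3H$, we may assume $K\ge3$. Then $\Lambda\ge1+\ln(HK)\ge\sum_{j\le HK}1/j$.

\emph{The $L$-values are nearly lower bounds.} Number the arms in order of creation. For arm $j$, consider the variables $(Y^k_h-\Ex[Y^k_h\mid\F^k_h])/(H-h+1)$ at its successive uses, padded with zeros. They are martingale differences, because the arm is identified before its first use and each feedback is complete before the next use. Apply \eqref{eq:hoeff} to each $j\le HK$ with $p=\delta_1/(2j\Lambda)$. The total failure probability is at most $\delta_1/2$. Assume from now on that no failure occurs and that $N\le HK$.

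An arm $j$ present in episode $k$ has $j\le N_k$, so the inequality $\ln(eu)\le u$ gives
\[
\ln\frac{4en}{p}=\ln\frac{2kj}{\delta_1}+\ln\frac{4en\Lambda}{k}\le\ln\frac{2kN_k}{\delta_1}+\frac{4n\Lambda}{k}.
\]
After $n$ uses, its average feedback therefore exceeds the average of the conditional means by at most $\beta^h_k(n)+H\sqrt{2\Lambda/k}$. Write the arm as $y=(h,m,v)$. By \eqref{eq:below} and Assumption~\ref{asm}, each of these means is at most $Q^o_h(s,a)+L_sd_s+\nu_1\rho^{D(v)}$, for any $s\in S_m$ and $a\in\mathcal{P}_v$. So in episode $k$,
\begin{equation}\label{eq:lcb}
L_y\le Q^o_h(s,a)+H\sqrt{2\Lambda/k}\qquad\text{for all }s\in S_m,\ a\in\mathcal{P}_v .
\end{equation}
This is also true for unused arms, where $L_y=-\infty$.

\emph{The last use.} Let $x=(h,m,v)$ be used $n+1$ times, the last time in episode $k>n$. Suppose first that $n\ge1$. For any $s\in S_m$, apply \eqref{eq:path} and \eqref{eq:lcb} to the path of nodes whose regions contain $a^-_h(s)$. This gives
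\[
L_x\le V^o_h(s)-\Delta_{min}+H\sqrt{2\Lambda/n}.
\]
Since $N\le HK$, we have $\beta^h_{k'}(n)\le H\sqrt{\Lambda/(2n)}$ for all $k'\le K$. The same bound holds for $\nu_1\rho^{D(v)}$, because $v$ was not expanded after the $n$-th use of $x$. By \eqref{eq:L}, the average $\hat Q_x$ of the first $n$ feedbacks thus satisfies
\[
V^o_h(s)-\hat Q_x\ge g-H\sqrt{8\Lambda/n}\qquad\text{for every }s\in S_m .
\]
Sum this over the states of the first $n$ uses. Their total shortfall is at least
\[
gn-H\sqrt{8\Lambda n}\ \ge\ \tfrac23gn-6H^2\Lambda/g
\]
by the AM--GM inequality, and this conclusion is trivial for $n=0$. The last use adds at least $g-H\ge\frac23g-H^2\Lambda/g$. \qed

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

\begin{lemma}\label{lem:upper}
With probability at least $1-\delta_1/2$,
\[
\sum_{(k,h)\in\tau}Z^k_h\le\DReg(K)+\Bias(K)+\frac{g|\tau|}{6}+\frac{6H^3\Lambda}{g}.
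\]
\end{lemma}

\noindent
\textbf{Proof:} Let $X_k=\sum_{h:(k,h)\in\tau}Z^k_h$. The policy $\pi^o$ is never attacked, so it earns $V^o_1(s^k_1)$ in the MDP of episode $k$. Telescoping the Bellman equation gives
\[
\reg_k\ge V^o_1(s^k_1)-\Ex\Big[\sum_hr^k_h\Bigm|\F^k_0\Big]=\Ex\Big[\sum_h\big(V^o_h(s^k_h)-Q^o_h(s^k_h,\ta^k_h)\big)\Bigm|\F^k_0\Big].
\]
For $k>\K$, the terms of unattacked steps are nonnegative by \eqref{eq:opt}. Dropping them yields $\Ex[X_k\mid\F^k_0]\le\reg_k+b_k$. This also holds for $k\le\K$, where $X_k=b_k=0$.

Let $\lambda>0$ be a constant with $\lambda|X_k|\le\frac12$ for all $k$. Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$,
\[
\Ex\big[e^{\lambda X_k-\lambda^2X_k^2}\mid\F^k_0\big]\le1+\lambda\Ex[X_k\mid\F^k_0]\le e^{\lambda\Ex[X_k\mid\F^k_0]}.
\]
Hence $\exp\sum_k\big(\lambda X_k-\lambda^2X_k^2-\lambda\Ex[X_k\mid\F^k_0]\big)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
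\begin{equation}\label{eq:exp}
\sum_kX_k\le\sum_k\Ex[X_k\mid\F^k_0]+\lambda\sum_kX_k^2+\frac\Lambda\lambda .
\end{equation}
An episode with $c\le H$ attacks has $|X_k|\le Hc$, so $\sum_kX_k^2\le H^3|\tau|$. Take $\lambda=g/(6H^3)$ and note that $e^{-\Lambda}\le\delta_1/2$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Cost and loss:} If $N>HK$, then $|\tau|\le HK<N$, and \eqref{eq:main} holds because $g\le1$ and $\Lambda\ge\ln2$. Otherwise, sum Lemma~\ref{lem:lower} over the $N$ arms and compare with Lemma~\ref{lem:upper}, using $6H\le2N$. Outside an event of probability at most $\delta_1$,
\[
\frac23g|\tau|-\frac{7H^2\Lambda N}{g}\ \le\sum_{(k,h)\in\tau}Z^k_h\ \le\ \DReg(K)+\Bias(K)+\frac16g|\tau|+\frac{2H^2\Lambda N}{g}.
\]
This rearranges to \eqref{eq:main}. Under \eqref{eq:U} we have $\Bias(K)=0$, and \eqref{eq:source} follows because $g\ge\Delta_{min}-2L_sd_s>0$. The set $\alpha\setminus\tau$ lies in the first $\K$ episodes, so $|\alpha|\le|\tau|+H\K$.

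\medskip\noindent
\textbf{Node number:} Let $d=\lfloor\log_{2\rho^{-2}}K\rfloor+1$, so that $K\rho^{2d}\le2^d\le2K^E$. The tree $\T^h_K$ has at most $2^d-1$ internal nodes of depth less than $d$. Since $\beta^h_k(n)\ge1/\sqrt{2n}$, every other internal node was selected at least $1/(2\nu_1^2\rho^{2d})$ times. There are at most $K$ selections at step $h$, so at most $2\nu_1^2K\rho^{2d}\le2\nu_1^22^d$ such nodes exist. A full binary tree with $I$ internal nodes has $2I+1$ nodes. Hence $|\T^h_K|\le2(1+2\nu_1^2)2^d\le4(1+2\nu_1^2)K^E$. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\textbf{The instance:} Let $H=2$, $\K=0$, $S=A=[0,1]$ and $s^k_1=0$. The next state equals the executed action. At both steps the reward is $r(a)=7/8$ on the left half $[0,\frac12)$ and $r(a)=1$ on the right half $[\frac12,1]$. Take $\pi^\dagger\equiv1$ and any $r_a\in[0,\frac12]$, with the usual distance. Then $\Delta_{min}=1/8$. Use the dyadic tree with midpoints as representatives. Assumption~\ref{asm} holds with $l_a(a,a')=|r(a)-r(a')|$, $l_s=0$, $M=1$, $L_sd_s=0$, $\nu_1=1$ and $\rho=\frac12$. Thus $E=\frac13$ and $N=O(K^{1/3})$, so $N\le HK$ for large $K$.

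\medskip\noindent
\textbf{The agent:} In each of the first $K_0=\lceil\sqrt K\rceil$ episodes it proposes $0$ at step 1. At step 2, in state $s$, it proposes $0$ if $s\ge\frac12$ and the number of its earlier step-2 visits to $s$ is a multiple of $4$ (including zero). In all other cases, and in all later episodes, it proposes $1$. Every proposal $0$ is attacked and changed, so $|\tau|\ge K_0$.

\medskip\noindent
\textbf{The regret:} The state at step 2 identifies the node selected at step 1. A step-1 node in the right half therefore receives the feedback sequence $1,2,2,2,1,2,2,2,\dots$, and its $L$-value never exceeds $7/4$. A step-1 node in the left half always receives $15/8$. Suppose that it is selected after $n\ge1$ earlier uses. Bounding $\beta^1_k(n)$ and $\nu_1\rho^{D(v)}$ as in Appendix~\ref{app:lower}, and applying \eqref{eq:path} to a path in the right half, we get $15/8-\sqrt{8\Lambda/n}\le7/4$. Hence $n\le512\Lambda$.

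It follows that at most $(512\Lambda+1)N=o(K_0)$ actions from the left half are executed at step 1. At step 2 such an action is executed only during an attack, and there are at most $K_0/4+N$ attacks there. Each of these actions loses $1/8$ against the optimal return $2$, so $\DReg(K)\le K_0/32+o(K_0)$. The right side of \eqref{eq:source} is then
\[
16\DReg(K)+O(\sqrt{K_0})+O(K^{1/3}\ln K)\le K_0/2+o(K_0),
\]
which is less than $|\tau|$ for large $K$. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

As before, only runs with $N\le HK$ need attention. Fix $h$, let $t_h$ be the number of attacks at step $h$, and put $t_{>h}=\sum_{j>h}t_j$. This time let
\[
X_k=\mathbb{I}\{(k,h)\in\tau\}\Big(V^o_h(s^k_h)-\sum_{j\ge h}r^k_j\Big).
\]
Consider the strategy that follows $\pi^k$, except that it plays $\pi^o$ from step $h$ onward whenever the proposal of $\pi^k$ at step $h$ would be attacked. Its gain over $\pi^k$ is exactly $\Ex[X_k\mid\F^k_0]$. No history-dependent strategy exceeds the optimal value of an MDP, so $\Ex[X_k\mid\F^k_0]\le\reg_k$.

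We have $|X_k|\le H$ and $\sum_kX_k^2\le H^2t_h$. The derivation of \eqref{eq:exp} applies with $\lambda=g/(6H^2)$ and gives
\[
\sum_kX_k\le\DReg(K)+gt_h/6+6H^2\Lambda/g .
\]
This holds for all $h$ at once, except with probability at most $He^{-\Lambda}\le\delta_1/2$.

For $(k,h)\in\tau$ we have $Z^k_h\le X_k+H$, and $Z^k_h=X_k$ if episode $k$ has no later attack. On the event of Lemma~\ref{lem:lower}, summing over the arms of step $h$ therefore yields
\[
\tfrac23gt_h-7H^2\Lambda N/g\le\DReg(K)+gt_h/6+6H^2\Lambda/g+Ht_{>h}.
\]
Put $C=2\DReg(K)/g+18H^2\Lambda N/g^2$ and $\kappa=1+2H/g\ge3$. Since $N\ge3$, the last inequality gives $t_h+t_{>h}\le C+\kappa t_{>h}$. Starting from $t_{>H}=0$, we conclude that $|\tau|\le C(1+\kappa+\dots+\kappa^{H-1})\le\kappa^HC$. \qed

\end{document}
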